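# Sharp Limits on Testing for the Benefit of Personalizing a Dose with Concave Responses

Claude

*Autonomous unpublished manuscript*

**We determine, up to constant factors, the smallest benefit of personalization that can be detected when the intervention is a continuous dose. We consider uniformly randomized trials with bounded outcomes and $M$ equally likely subgroups. Dose-response curves are concave with known Hölder smoothness $\beta>1$, and the best single dose is interior. For curves with Lipschitz slopes and no guaranteed curvature, detecting a small benefit $\varepsilon$ takes on the order of $\min\{M^{11/12}(\varepsilon\log M)^{-5/2},\,M^{1/2}\varepsilon^{-5}\}$ participants. Estimating that benefit, or learning the doses that deliver it, takes at least $M\varepsilon^{-5/2}$, up to logarithms. The testing lower bound covers all tests, and an explicit test with finite-sample Type I error control attains it.**

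Before tailoring an intervention to individuals, a decision-maker wants evidence that tailoring beats giving everyone the best single option. Li and Brunskill (1) address this with the K-fold Personalization Test (KPT), which applies to finitely many interventions. They leave continuous interventions, such as medication dosage, as an open direction.

Grouping doses into bins does not settle the matter. Write $t=a-1/2$ for a dose $a\in[0,1]$, and suppose two subgroups have mean outcomes $-t^2/8+t^3/16$ and $-t^2/8-t^3/32$. Both are best served by $a=1/2$, so personalization is worthless. Yet the first prefers the upper half of the dose range and the second prefers the lower half. A consistent test applied to these two bins reports a benefit.

The null hypothesis also changes character. With two interventions it is a system of *inequalities*: one intervention wins in every subgroup. Testing $M$ inequalities takes a sample nearly linear in $M$ (2, 3). With a smooth response to a dose, the null is a system of *equalities*: all slopes vanish at one dose. Testing $M$ equalities ordinarily takes a sample of order $\sqrt M$ (4).

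We show that the answer for concave responses lies between these two. Curvature bounded away from zero gives $\sqrt M$. Without that guarantee, the exponent for small benefits is $(5\beta+1)/(6\beta)$, which is $11/12$ when $\beta=2$.

## Method

We observe $n$ independent copies of $(X,A,Y)$: a subgroup, a dose and an outcome. Let $r_x(a)=\mathbb E[Y\mid X=x,A=a]$. The personalization effect of (1), with unrestricted policies, is
$$\psi=\frac1M\sum_x\max_a r_x(a)-\max_a\frac1M\sum_x r_x(a).$$

**Assumption 1 (Randomized dose).** $X$ is uniform on $\{1,\dots,M\}$, $A$ is uniform on $[0,1]$ and independent of $X$, and $|Y|\le1$.

**Assumption 2 (Smoothness).** For a given $\beta>1$ and $k=\lceil\beta\rceil-1$, every curve satisfies $|r_x^{(k)}(a)-r_x^{(k)}(a')|\le|a-a'|^{\beta-k}$.

**Assumption 3 (Diminishing returns).** For a given $\mu\in[0,1/2]$, every $r_x(a)+\mu a^2/2$ is concave. Plain concavity is the case $\mu=0$.

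**Assumption 4 (Interior best dose).** The average curve $M^{-1}\sum_xr_x$ has a maximizer in $[1/4,3/4]$. Its location is unknown.

Fix $\alpha\in(0,1/2)$. A test *detects* $\varepsilon$ if, over all distributions satisfying these assumptions, it rejects with probability at most $\alpha$ when $\psi=0$ and at least $1-\alpha$ when $\psi\ge\varepsilon$. The *detection limit* $\varepsilon^*$ is the infimum of the values that some test detects.

Our *dose exclusion test* neither learns a policy nor estimates $\psi$. If a dose $a$ is best for everyone, three things must hold:

1. Every curve has slope zero at $a$.
2. At every scale, the slopes of a curve on the two sides of $a$ have a nonpositive product.
3. No curve rises to the right of $a$ or falls to its left.

We check the first two with quadratic statistics pooled over subgroups. We check the third with an unbiased estimate of a Chebyshev polynomial. The test rejects when every candidate dose fails some check. Details and proofs are in the supplementary materials (SM).

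## Results

### The Smallest Detectable Benefit

Define
$$L=\log(eM),\qquad w=\Big(\frac{\sqrt M}{n}\Big)^{1/(2\beta+1)},\qquad\theta=w^{\beta-1},\qquad \ell=\min\Big\{1,\ \frac\theta\mu,\ \frac{M^{1/6}w}{L}\Big\},$$
with $\theta/0=\infty$.

**Theorem 1.** *Under Assumptions 1–4, there are constants $c,C>0$, depending only on $\alpha$ and $\beta$, such that for all $M\ge2$, $n\ge\sqrt M$ and $\mu\in[0,1/2]$,*
$$c\rho\le\varepsilon^*\le C\rho,\qquad \rho=\theta\ell=\min\Big\{w^{\beta-1},\ \frac{w^{2\beta-2}}\mu,\ \frac{M^{1/6}w^\beta}{L}\Big\}.$$
*The dose exclusion test attains the upper bound.*

The rate is a slope times a distance. A root-mean-square slope of order $\theta$ can escape the quadratic checks. Such a slope can persist over a distance $\ell$, until it reaches the end of the dose range, is cancelled by curvature, or becomes visible to the third check.

For $\beta=2$ and small $\varepsilon$, the necessary and sufficient sample size is therefore
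$$n\asymp\varepsilon^{-5/2}\min\Big\{\frac{M^{1/2}}{(\mu+\varepsilon)^{5/2}},\ \frac{M^{11/12}}{L^{5/2}}\Big\}.$$

For fixed $M$, fixed $\mu>0$ and $\beta>5/2$, the detection limit is $o(n^{-1/2})$. This special case agrees with the classical rate for locating a peak (5).

### Detection Compared with Estimation and Learning

KPT obtains its test by learning a policy and estimating $\psi$. For doses, both tasks are harder than detection by a power of $M$.

**Theorem 2.** *Let $\mu=0$ and $\rho_1=(M/n)^{\beta/(2\beta+1)}$. There are $c>0$ and $M_0$, depending only on $\alpha$ and $\beta$, such that the following hold for $n\ge M\ge M_0$.*

*(a) Every policy learner has expected regret at least $c\rho_1$ under some distribution satisfying Assumptions 1–4.*

*(b) Every estimator of $\psi$ errs by at least $c\rho_1/L^2$, with probability at least $1/3$, under some such distribution.*

*(c) If Assumption 4 is dropped, the detection limit is at least $c\rho_1/L^2$.*

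By comparison, Theorem 1 gives $\varepsilon^*\le C\rho_1M^{-(\beta-1)/(12\beta+6)}/L$. Part (c) shows that this polynomial saving disappears if the best dose may lie at the edge of the tested range.

### Continuous Covariates

**Corollary 3.** *Let $X$ be uniform on $[0,1]^d$ and keep the rest of Assumptions 1–4, with $\mu=0$ and averages over $x$ replaced by integrals. Suppose $|r_x(a)-r_{x'}(a)|\le\|x-x'\|_\infty^s$ for a given $s\in(0,1]$. For large $n$, the detection limit is $n^{-1/q}$ up to a power of $\log n$, where*
$$q=\min\Big\{\frac{2\beta+1}{\beta}+\frac{5\beta+1}{6\beta}\cdot\frac ds,\ \ \frac{2\beta+1}{\beta-1}+\frac d{2s}\Big\}.$$

The two expressions cross at $d(\beta-1)=6s$. With $\beta=2$ and $s=1$, the rate is $n^{-12/(30+11d)}$ for up to six covariates and $n^{-2/(10+d)}$ beyond six.

### Discussion

Theorem 1 bounds what any extension of KPT to doses can achieve in this model. It also identifies two features that determine how cheap the decision to personalize is: whether the trial brackets the best dose, and whether the responses have guaranteed curvature.

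The results have limits. The test takes $\beta$ and $\mu$ as inputs. Its constants are not optimized, and we have not evaluated it on data. The dose is scalar and uniformly randomized, so the lower bounds do not cover trials that concentrate or adapt their doses.

# Supplementary Materials

## 1 Notation and objective

Constants $c,C>0$ depend only on $\alpha$ and $\beta$ (and on $d,s$ in Corollary 3) and may change between uses. For $f,g\in\mathbb R^M$, write $\operatorname{avg}f=M^{-1}\sum_xf_x$, $\langle f,g\rangle=\operatorname{avg}(fg)$ and $\|f\|^2=\langle f,f\rangle$. Put $v(a)=\|r'(a)\|$. We often use
$$n\theta^2w^3=nw^{2\beta+1}=\sqrt M.\tag{S1}$$

For $a\in[1/4,3/4]$ and a dyadic length $h\le1/8$, let $I=I(a,h)$ be the half-open dyadic interval of length $h$ containing $a$. Its left and right neighbors $I^-$ and $I^+$ lie in $[0,1]$.

The *Haar kernel* of an interval $J$ of length $h$ equals $2/h$ on the right half of $J$, $-2/h$ on the left half, and zero elsewhere. Let $\Delta_x(J)$ be its integral against $r_x$. Then $|\Delta_x(J)|\le2$, and
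$$\Delta_x(J)=\tfrac h2\,r_x'(a')\quad\text{for some }a'\text{ in the closure of }J.\tag{S2}$$

### 1.1 The dose exclusion test

**Quadratic statistics.** Let $e_0,\dots,e_k$ be the orthonormal Legendre polynomials on $[0,1]$. To $I=[l,l+h)$ attach the kernels $h^{-1}e_j((\cdot-l)/h)\mathbf 1_I$ and the Haar kernels of $I^-$ and $I^+$. Denote this list by $(H_j)$. Each kernel has $\int H_j^2\le4/h$.

Put $\gamma_{j,x}=\int H_jr_x$, and write $\gamma_\lambda=\sum_j\lambda_j\gamma_j$. From each of two disjoint subsamples of size $n'=\lfloor n/2\rfloor$, form
$$\hat\gamma_{j,x}=\frac M{n'}\sum_i\mathbf 1\{X_i=x\}H_j(A_i)Y_i .$$
Estimate $\|\gamma_\lambda\|^2$ by $\hat Q(\lambda)=\langle\hat\gamma^{(1)}_\lambda,\hat\gamma^{(2)}_\lambda\rangle$.

Let $\hat Q_\pm(I)$ denote these estimates of $\|\Delta(I^-)\pm\Delta(I^+)\|^2$. For $a\in I$, let $\lambda(a)$ have Legendre coordinates $e_j'((a-l)/h)$ and zero Haar coordinates. Then $|\lambda(a)|\le C$ and
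$$|\gamma_{\lambda(a),x}-h\,r_x'(a)|\le Ch^\beta.\tag{S3}$$
Indeed, the left side vanishes for polynomials of degree at most $k$, and on $I$ the curve $r_x$ is within $h^\beta$ of its Taylor polynomial at $a$.

**Scales.** Let $\mathcal H$ consist of the dyadic lengths in $(w/16,1/8]$, with smallest element $h_0$. Let $\mathcal H'$ consist of those in $(\ell/16,1/8]$, with smallest element $h_1$. Put $N=\lfloor n/(2M)\rfloor$, and let $B$ be a large constant.

**Algorithm 1.** Exclude a dose $a\in[1/4,3/4]$ if any of the following occurs.

1. *Slope check.* On $I(a,h_0)$, $\hat Q(\lambda(a))>Bw^{2\beta}$.
2. *Flank check.* For some $h\in\mathcal H$ and $I=I(a,h)$, $\hat Q_+(I)-2\hat Q_-(I)>Bw^{2\beta}$.
3. *Sign check.* For some $h\in\mathcal H'$ and $I=I(a,h)$, the test of Lemma 8 with $b=B(h/h_1)^{1/4}$ rejects for $\Delta(I^+)$ or for $-\Delta(I^-)$.

Reject $H_0:\psi=0$ if every dose is excluded.

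The sign check is run only if $\ell=M^{1/6}w/L$, $Nh_1\ge L$, and every subgroup has at least $N$ observations. It uses the first $N$ in each subgroup, and we analyze it conditionally on $X_1,\dots,X_n$. The algorithm involves finitely many intervals, on each of which $\hat Q(\lambda(a))$ is a polynomial in $a$.

## 2 Related Work

Tests of qualitative interaction (6, 7) and KPT (1) concern finitely many interventions. In that setting, Kong, Valiant and Brunskill (8) showed that an optimal value can be easier to estimate than a good policy is to learn. Bastani, Bastani and Chen (9) study a related gap between certifying and finding an improving policy.

For continuous treatments there are methods for learning and evaluating policies (10–12), and minimax bounds for evaluating and selecting a single treatment (13). Müller (5) estimates the peak of one smooth curve. Cai, Chen and Zhu (14) treat the optimum of one convex curve, also by comparing averages over dyadic intervals. We know of no earlier minimax rate for testing whether many dose-response curves share an optimum.

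Our tools have established origins. Quadratic tests and random-sign priors are due to Ingster (4). Moment-matching priors and unbiased polynomial estimates come from (15, 16), and Wu and Yang (17) use a Chebyshev polynomial directly as an estimator. The closest lower bounds are those for positivity and for the orthant (2, 3), where testing is as hard as estimation up to logarithms.

Rates between $\sqrt M$ and $M$ also occur in tolerant testing (18, 19), where the null is enlarged by a prescribed tolerance. Here the null is exact, and the intermediate rate comes from concavity linking the slopes at different scales. The main new step in the lower bound is to nest moment matching inside a random-sign prior while keeping every curve smooth and concave. In the upper bound, it is to search over the unknown dose at no logarithmic cost.

## 3 The Dose Exclusion Test Has Valid Type I Error and Optimal Rate

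**Proposition 4.** *Under Assumptions 1–4 and $H_0$, for $B$ large enough, Algorithm 1 rejects with probability at most $C/B$.*

*Proof.* Let $a\in[1/4,3/4]$ maximize the average curve. Since $\psi=0$, it maximizes every curve. Hence $r'(a)=0$, and $\Delta_x(I^-)\ge0\ge\Delta_x(I^+)$ for every $x$ and every $I=I(a,h)$. It suffices to bound the probability of excluding this $a$.

Let $\Xi(I)$ be the error term of Lemma 7. By (S3), the slope statistic is at most $Cw^{2\beta}+C\,\Xi(I(a,h_0))$. Since $\|\Delta(I^-)+\Delta(I^+)\|\le\|\Delta(I^-)-\Delta(I^+)\|$, the flank statistic is at most $6\,\Xi(I)$. By Markov's inequality, these checks exclude $a$ with probability at most $\sum_{h\in\mathcal H}Cw/(Bh)\le C/B$.

By Lemma 8, the sign checks add at most $\sum_{h\in\mathcal H'}C(h_1/h)^{1/4}/B\le C/B$. ∎

Fix $B$ so that this bound is at most $\alpha$.

### 3.1 Power

**Proposition 5.** *Under Assumptions 1–4, there is a constant $R$ such that Algorithm 1 rejects with probability at least $1-\alpha$ whenever $\psi\ge R\rho$.*

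*Proof.* We choose a large constant $R_0$, and then $R$.

**Step 1: doses with $v(a)\ge R_0\theta$.** If $I^-\cup I\cup I^+=[l,l')$, put $\omega(I)=\|r'(l)-r'(l')\|$.

We begin with a counting bound. For each length $h$ and each $V>0$, at most $772$ intervals $I$ of length $h$ both contain a point with $v<2V$ and have $\omega(I)>V/4$.

To see this, take such points $a_1$ and $a_2$ in the first and last of these intervals. Discard the first two and the last two intervals. The remaining triples $I^-\cup I\cup I^+$ lie in $[a_1,a_2]$ and split into three families of disjoint intervals. Each $r_x'$ is monotone, so
$$\sum\omega(I)^2\le3\|r'(a_1)-r'(a_2)\|^2\le48V^2 .$$
Thus at most $768$ intervals remain.

Now let $V=2^jR_0\theta$ with $j\ge0$, and consider a dose with $V\le v(a)<2V$. Assign it the flank check at the largest $h\in\mathcal H$ with $\omega(I(a,h))\le v(a)/4$. If there is no such $h$, assign it the slope check at $h=h_0$.

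For a flank check, (S2) gives
$$\|\Delta(I^-)+\Delta(I^+)\|\ge\tfrac34hv(a),\qquad\|\Delta(I^-)-\Delta(I^+)\|\le\tfrac18hv(a).$$
By Lemma 7 the statistic is at least $h^2V^2/3-6\,\Xi(I)$. For a slope check, (S3) gives $\|\gamma_{\lambda(a)}\|\ge hV/2$ when $R_0$ is large. The statistic is then at least $3h^2V^2/16-C\,\Xi(I)$.

Since $h^2V^2\ge R_0^2w^{2\beta}/256$, for large $R_0$ the assigned check can fail only if $\Xi(I)\ge ch^2V^2$. This event depends on $a$ only through $(I,j)$. Its probability is at most $C(w/h)^34^{-j}/R_0^2$.

Unless $h=1/8$, the assigned interval or its dyadic parent has $\omega>V/4$. By the counting bound, at most $C$ intervals are assigned for each pair $(h,j)$. Summing over $h$ and $j$, all doses with $v(a)\ge R_0\theta$ are excluded except with probability $C/R_0^2$. Choose $R_0$ to make this at most $\alpha/3$.

**Step 2: two of the three regimes.** Concavity gives $\psi\le v(a)$ for every $a$. If $\mu>0$, it also gives $\psi\le v(a)^2/(2\mu)$. So if $\ell=1$ or $\ell=\theta/\mu$, and $R$ is large, Step 1 covers every dose.

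Assume from now on that $\ell=M^{1/6}w/L$. By (S1), $n\ell L^3/M=\rho^{-2}$. Since $w\le LM^{-1/6}$, we have $\rho L^4\le\theta L^4\le C$. Also $R\rho\le\psi\le2$. Hence
$$\frac{n\ell}{ML}=\frac1{\rho^2L^4}\ge cR .$$
For large $R$, this gives $Nh_1\ge L$. A Chernoff bound shows that every subgroup has at least $N$ observations, except with probability $Me^{-n/(8M)}\le\alpha/3$. So the sign checks are run. Their sensitivities in Lemma 8 are
$$\delta_h=\frac{B(h/h_1)^{1/4}}{\sqrt{NhL^3}}\le8B\rho\,(h_1/h)^{1/4},$$
which decrease in $h$.

**Step 3: the remaining doses.** Call a dyadic interval $J$ of length $h\in\mathcal H'$ *rising* if $\operatorname{avg}\Delta(J)_+\ge\delta_h$. Call it *falling* if $\operatorname{avg}(-\Delta(J))_+\ge\delta_h$.

By (S2), $r_x'\le2\Delta_x(I^+(a,h))/h$ to the right of $a+2h$. Integrate $(r_x')_+$ over $[a,a+2h_1]$, over $[a+2h,a+4h]$ for each $h<1/8$ in $\mathcal H'$, and over $[a+1/4,1]$. Doing the same on the left gives
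$$\psi\le2h_1v(a)+8\sum_{h\in\mathcal H'}\Big[\operatorname{avg}\Delta(I^+(a,h))_++\operatorname{avg}\big(-\Delta(I^-(a,h))\big)_+\Big].$$
Since $\sum_h\delta_h\le CB\rho$, for large $R$ every dose with $v(a)<R_0\theta$ has a rising $I^+$ or a falling $I^-$.

If there is a rising interval, let $J^*$ be one with the largest left endpoint $\bar a$, and let $h^*$ be its length. Every dose with a rising $I^+$ satisfies $a<\bar a$. To each $a<\bar a$ assign the largest $h\in\mathcal H'$ with $h\ge h^*$ and $2h\le\bar a-a$, or $h=h^*$ if there is none.

Then $I^+(a,h)$ equals $J^*$ or lies to its left. By concavity, $\Delta_x(I^+)/h\ge\Delta_x(J^*)/h^*$, so $I^+$ is rising. Moreover $h=1/8$ or $\bar a-a<4h$, so at most eight intervals are assigned at each scale.

By Lemma 8, all their checks reject except with probability $C/B$. Falling intervals are handled symmetrically. This constant $C$ does not depend on $B$, so we may take $B$ at the outset to make the total at most $\alpha/3$. ∎

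### 3.2 No test has a better rate

**Proposition 6.** *Under the conditions of Theorem 1, $\varepsilon^*\ge c\rho$, even for outcomes in $\{-1,1\}$.*

Propositions 4–6 together prove Theorem 1.

*Proof.* We use one elementary fact about concave curves:

> **(F)** Suppose that throughout an interval of length $\tau$, a fraction $p$ of the subgroups have slope at least $m>0$, and a fraction $p$ have slope at most $-m$. Then $\psi\ge pm\tau/2$.

Indeed, any single dose lies on one side of the midpoint, and so costs each member of one of the two groups at least $m\tau/2$.

**Step 1: the curves.** Fix a smooth $\phi$, supported in $[-2,2]$ and concave on $[-1,\infty)$, with $\phi'=1$ on $[-1,1]$. Fix a smooth concave $\chi$ that vanishes on $[-1/2,\infty)$, is affine on $(-\infty,-3]$, and has $\chi''\le-\|\phi''\|_\infty$ on $[-2,-1]$. Then $\chi+z\phi$ is concave for every $z\in[0,1]$. Write $\phi_h(t)=h\phi(t/h)$, and likewise $\chi_h$.

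We use three scales:
$$\ell_0=w/8,\qquad\ell_2=\max(\ell,w)/8,\qquad\ell_1=\min(\ell_2,M^{1/12}\ell_0).$$
Put $D=15$ if $\ell_1=\ell_2$ (the *short case*), and $D=\lceil2L\rceil$ otherwise (the *long case*). Let $K=D^2+2$ and $t=a-1/2$.

For a small constant $\kappa$, and for $1\ge u_0\ge u_1\ge u_2\ge-K$ with $u_1\ge-2$, define
$$f_u(a)=-\frac{\mu t^2}2+\kappa\theta\Big[(u_0-u_1)\phi_{\ell_0}+(u_1-u_2)\phi_{\ell_1}+(u_2+K)\phi_{\ell_2}+3\chi_{\ell_0}+2K\chi_{\ell_1}+2K\chi_{\ell_2}\Big](t)-\kappa\theta Kt .$$

The coefficient of each $\phi_{\ell_j}$ lies between zero and that of $\chi_{\ell_j}$, so Assumption 3 holds.

In both cases $\theta K\le\theta K\ell_1^{1-\beta}\le C$. The Hölder seminorms of $\phi_h$ and $\chi_h$ are at most $Ch^{1-\beta}$. So $f_u$ has seminorm at most $\mu+C\kappa\le1$, and $|f_u|\le1/2$, for small $\kappa$.

We have $f_u'(1/2)=\kappa\theta u_0$. The slopes at $1/4$ and $3/4$ do not depend on $u$. Taking $u_0=0$ shows that they are nonnegative and nonpositive, respectively. Thus every assignment of these curves to subgroups satisfies Assumption 4, and it has $\psi=0$ if every $u_0$ is zero.

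For $0\le t\le\kappa\ell/8$, the curve $f_{(1,1,1)}$ has slope $\kappa\theta-\mu t\ge\kappa\theta/2$. On the same interval, every curve with $u_0=-1$ has slope at most $-\kappa\theta$. By (F),
$$\psi\ge p\kappa^2\rho/32\quad\text{if each of these two types has frequency at least }p.\tag{S4}$$

**Step 2: the priors.** Lagrange interpolation at 16 fixed points gives a signed measure $\sigma_1$ on $[-2,-1]$ with $\int P\,d\sigma_1=P(1)$ whenever $\deg P\le15$. Lemma 9 gives such a measure $\sigma_2$ on $[-K,-2]$ for degree $D$.

Write $\sigma_1\otimes\sigma_2=\sigma^+-\sigma^-$ in positive and negative parts. Their masses are $m_0$ and $m_0-1$, with $1\le m_0\le C$. Define probability measures for $(u_1,u_2)$ by
$$G=\sigma^+/m_0,\qquad G'=(\delta_{(1,1)}+\sigma^-)/m_0 .$$
They have the same moments $u_1^iu_2^j$ for $i\le15$ and $j\le D$.

Draw the subgroups' parameters independently from one of three priors.

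* *Null:* $u_0=0$ and $(u_1,u_2)\sim G$.
* *Intermediate:* $u_0$ is a fair sign, independent of $(u_1,u_2)\sim G$.
* *Alternative:* $u_0$ is a fair sign, and $(u_1,u_2)$ has law $G'$ if $u_0=1$ and $G$ if $u_0=-1$.

Under the alternative prior, Chebyshev's inequality shows that (S4) holds with $p=1/(4m_0)$, except with probability $C/M$.

**Step 3: indistinguishability.** Let $\delta=(1-2\alpha)/10$. Replace $n$ by a Poisson sample size with mean $C_1n$, where $C_1=C_1(\alpha)$ makes the chance of fewer than $n$ observations at most $\delta$. Each subgroup now yields an independent Poisson process on $[0,1]\times\{\pm1\}$. Its intensity is $\nu(1+yf_u(a))/2$, where $\nu=C_1n/M$. By (S1),
$$\nu\int(\kappa\theta\phi_h)^2\le C\kappa^2(h/w)^3M^{-1/2}.\tag{S5}$$

To compare the null and intermediate priors, condition on all pairs $(u_1,u_2)$. By (S6) below, the $\chi^2$-divergence for one subgroup is $\cosh(z)-1$, with $0\le z\le C\kappa^2M^{-1/2}$ by (S5). For all subgroups together it is at most $e^{C\kappa^4}-1$. The total variation distance is therefore at most $\delta$ for small $\kappa$.

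To compare the intermediate and alternative priors, apply Lemma 10 at $u_0=1$ with
$$f=f_{(1,0,0)},\qquad g_1=\kappa\theta(\phi_{\ell_1}-\phi_{\ell_0}),\qquad g_2=\kappa\theta(\phi_{\ell_2}-\phi_{\ell_1}).$$
By (S5) we may take $\eta_1=C\kappa M^{-1/8}$, and we choose $t_1=M^{1/8}$. In the short case, do the same for $\eta_2$ and $t_2$. In the long case $\ell_2\le M^{1/6}w/L$, so we may take $\eta_2^2=C\kappa^2K^2/L^3\le C\kappa^2L$, and we choose $t_2=e$.

Either way, the distance for one subgroup is at most $CM^{-2}e^{C\kappa^2L}\le CM^{-3/2}$ for small $\kappa$. For all subgroups together it is at most $CM^{-1/2}$.

So there is an $M_0$, valid for all small $\kappa$, such that for $M\ge M_0$ the null and alternative mixtures are within $2\delta$, and (S4) fails with probability at most $\delta$. A test detecting $p\kappa^2\rho/32$ would have error probabilities summing to at most $2\alpha+3\delta$ under these mixtures. That sum must be at least $1-2\delta$, a contradiction.

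**Step 4: $M<M_0$.** Under the null, give every subgroup $u=(0,-1,-2)$. Under the alternative, give $\lfloor M/2\rfloor$ subgroups $(1,1,1)$ and the others $(-1,-1,-2)$. Then (S4) holds with $p=1/3$.

Now $K$ and $\ell_2/w$ are bounded in terms of $M_0$. By (S1), the Kullback–Leibler divergence between the two samples of size $n$ is at most $C(M_0)\kappa^2$. Reducing $\kappa$ and applying Pinsker's inequality completes the proof. ∎

### 3.3 Learning, estimation and boundary doses

*Proof of Theorem 2.* For $|u|\le1$, let $F_u(z)=u\phi(z)+\chi(z)+\chi(-z)$. This function is concave, has slope $u$ on $[-1/2,1/2]$, and has a maximizer in $[-2,2]$. Hence $g(u)=\max F_u-F_u(0)$ is Lipschitz, with $g(0)=0$ and $g(u)\ge|u|/2$.

Put $h=(M/n)^{1/(2\beta+1)}/8$ and
$$r_x(a)=\kappa h^\beta F_{u_x}\big((a-\tfrac12)/h\big),$$
with outcomes in $\{-1,1\}$. Assumptions 1–4 hold for small $\kappa$.

(a) Let the $u_x$ be independent fair signs. Flipping one sign changes the law of the sample by at most $C\kappa^2$ in Kullback–Leibler divergence. So for each $x$, any learner has $u_x(\hat\pi(x)-1/2)\le0$ with probability at least $1/4$. This costs at least $\kappa h^\beta/2$ in that subgroup. Averaging over $x$ proves the claim.

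(b) Here $\psi=\kappa h^\beta[\operatorname{avg}g(u)-g(\operatorname{avg}u)]$. Let $D=\lceil2L\rceil$, and let $P$ be the best uniform approximation of degree $D$ to $g$ on $[-1,1]$, with error $E$. Bernstein's polynomial inequality gives $|P''|\le CD^2$ on $[-1/2,1/2]$. Thus, for $0<z\le1/2$,
$$z-4E\le P(z)+P(-z)-2P(0)\le CD^2z^2 .$$
Taking $z=1/(2CD^2)$ gives $E\ge c/D^2$.

By Hahn–Banach duality (15), there are two probability measures on $[-1,1]$ that share their first $D$ moments and whose integrals of $g$ differ by $2E$. Draw the $u_x$ independently from one or the other.

Poissonize as before and apply Lemma 10 with $g_1=0$, $t_1\to\infty$, $\eta_2=C\kappa$ and $t_2=e$. The two laws of the full sample are within $C/M$. The priors have equal means, so $\psi/(\kappa h^\beta)$ concentrates within $O_P(M^{-1/2})$ of two values that are $2E$ apart. For large $M$, an estimator violating (b) would distinguish the two laws.

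(c) Use $r_x(a)=\kappa h^\beta F_{u_x}(a/h)$ instead. If every $u_x\le0$, the dose $0$ is best for everyone.

Take $D=\lceil2L\rceil$ and $K=D^2+2$. Split the measure of Lemma 9 as in Step 2 above, and rescale its support by $1/K$. This gives priors $G$ and $G'$ with $D$ matching moments. The first is supported in $[-1,-2/K]$, and the second has mass at least $c$ at $1/K$.

As in (b), the sample laws under $G$ and $(G+G')/2$ are within $C/M$. Under the latter, (F) on $[0,h/2]$ gives $\psi\ge c\kappa h^\beta/K$ with probability at least $1-C/M$. ∎

### 3.4 Continuous covariates

*Proof of Corollary 3.* Let $\varepsilon_n=n^{-1/q}$. The quantity $\bar\rho=\min\{\theta,M^{1/6}w^\beta\}$ is the minimum of two increasing powers of $M$. It equals $\varepsilon_n$ at $M=\varepsilon_n^{-d/s}$, and $\bar\rho/L\le\rho\le\bar\rho$. We divide $[0,1]^d$ into $M=m^d$ equal cubes. Since $q>d/(2s)$, both choices of $m$ below satisfy $n\ge\sqrt M$ for large $n$.

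For the upper bound take $m=\lceil\varepsilon_n^{-1/s}\rceil$. Averaging curves within cubes preserves Assumptions 1–4 and the null, and lowers $\psi$ by at most $m^{-s}\le\varepsilon_n$. By Theorem 1, $C\varepsilon_n$ is detectable.

For the lower bound take $m=\lfloor(\varepsilon_n\log^2n)^{-1/s}\rfloor$. On each cube, let $\zeta$ be a $4m$-Lipschitz function with values in $[0,1]$, equal to zero on the boundary and to one on the central cube of half the side. In the proof of Proposition 6, replace $f_u$ by
$$f_*+\zeta(x)(f_u-f_*),\qquad f_*=f_{(0,-1,-2)} .$$

These convex combinations satisfy Assumptions 2–4. Since $\mu=0$, we have $w\le C\ell$, and so $|f_u-f_*|\le C\kappa L^2\rho\le C\kappa m^{-s}$. This gives the Hölder condition in $x$ for small $\kappa$.

The curves remain affine in $u$. Step 3 applies unchanged with each Poisson process on the cube times $[0,1]\times\{\pm1\}$, since $\zeta$ only reduces the norms in (S5). The bound (S4) loses a factor $2^{-d}$. The detection limit is thus at least $c\rho\ge\varepsilon_n/(\log n)^C$. ∎

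### 3.5 Technical lemmas

**Lemma 7.** *Under Assumption 1, for each $I$ of length $h$ there is a random variable $\Xi(I)\ge0$ with $\mathbb E\,\Xi(I)\le Cw^{2\beta+1}/h$ such that, simultaneously for all $\lambda$,*
$$\big|\hat Q(\lambda)-\|\gamma_\lambda\|^2\big|\le\tfrac14\|\gamma_\lambda\|^2+|\lambda|^2\,\Xi(I).$$

*Proof.* Let $\xi_j^{(i)}=\hat\gamma_j^{(i)}-\gamma_j$, and let $\Pi$ be the orthogonal projection onto the span of the $\gamma_j$. Then
$$\hat Q(\lambda)-\|\gamma_\lambda\|^2=\langle\gamma_\lambda,\Pi(\xi^{(1)}_\lambda+\xi^{(2)}_\lambda)\rangle+\langle\xi_\lambda^{(1)},\xi_\lambda^{(2)}\rangle .$$
So the inequality holds with
$$\Xi=\sum_j\|\Pi(\xi_j^{(1)}+\xi_j^{(2)})\|^2+\sum_{j,j'}|\langle\xi^{(1)}_j,\xi^{(2)}_{j'}\rangle| .$$

For fixed $f$, $\langle f,\hat\gamma_j\rangle$ is a sample mean of $f_XH_j(A)Y$. Hence $\mathbb E\langle f,\xi_j\rangle^2\le C\|f\|^2/(nh)$. Summing over orthonormal bases gives $\mathbb E\|\Pi\xi_j\|^2\le C/(nh)$ and $\mathbb E\|\xi_j\|^2\le CM/(nh)$. By independence of the subsamples, $\mathbb E\langle\xi_j^{(1)},\xi_{j'}^{(2)}\rangle^2\le CM/(nh)^2$. Now use (S1). ∎

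The next two lemmas use standard facts about the Chebyshev polynomial $T_D$ (20). For $0\le j\le D$,
$$\max_{[-1,1]}|T_D^{(j)}|=T_D^{(j)}(1)=\prod_{i<j}\frac{D^2-i^2}{2i+1}\le\frac{D^{2j}}{j!}.$$
For $z\ge0$, $1+D^2z\le T_D(1+z)\le e^{D\sqrt{2z}}$.

**Lemma 8 (Sign check).** *Suppose each subgroup supplies $N$ independent observations, $J$ has length $h$, and $Nh\ge L$. For every $b$ above an absolute constant, there is a test that rejects with probability*

* *at most $C/b$ if $\Delta_x(J)\le0$ for all $x$;*
* *at least $1-C/b$ if $\operatorname{avg}\Delta(J)_+\ge\delta:=b/\sqrt{NhL^3}$.*

*The same holds for $-\Delta(J)$.*

*Proof.* If $\delta>2$, never reject. Otherwise, put
$$D=\lceil2/\sqrt\delta\rceil\le4/\sqrt\delta,\qquad P(z)=T_D(1+z),\qquad\tau=\sqrt{bL/(Nh)} .$$
Since $L\le N$, we have $D\le4N/\sqrt b\le N/2$.

Within subgroup $x$, let $Z_i=H(A_i)Y_i$, where $H$ is the Haar kernel of $J$. These variables have mean $\Delta_x$, variance at most $4/h$, and absolute value at most $2/h$. Let $S_j(Z)$ be the average of all products of $j$ distinct $Z_i$. Obtain $U_x$ from $P$ by replacing each $z^j$ with $S_j(Z)$.

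Reject if some subgroup's sample mean exceeds $\tau$, or if $\operatorname{avg}U>2$.

By Bernstein's concentration inequality, all sample means are within $\tau$ of their expectations, except with probability $2Me^{-c\sqrt bL}\le C/b$. This controls the first criterion under the null, and proves the power claim if some $\Delta_x>2\tau$. So suppose every $\Delta_x\le2\tau$.

We have
$$U_x=\sum_j\frac{P^{(j)}(\Delta_x)}{j!}S_j(Z-\Delta_x),$$
because both sides are symmetric, affine in each $Z_i$, and equal when all $Z_i$ coincide. The terms are orthogonal. Thus $\mathbb EU_x=P(\Delta_x)$ and
$$\operatorname{Var}U_x\le\sum_{j=1}^D\frac{P^{(j)}(\Delta_x)^2}{(j!)^2}\Big(\frac4h\Big)^j\binom Nj^{-1}.$$

The product formula gives $T_D^{(i+j)}(1)\le T_D^{(i)}(1)T_D^{(j)}(1)$. Taylor expansion at zero then gives $P^{(j)}(z)\le T_D^{(j)}(1)P(z)$ for $z\ge0$. Hence, on $[-2,2\tau]$,
$$|P^{(j)}|\le\frac{D^{2j}}{j!}P(2\tau),\qquad P(2\tau)\le e^{2D\sqrt\tau}\le e^{8L/b^{1/4}} .$$

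Put $y^3=8D^4/(Nh)\le2048L^3/b^2$. Using $\binom Nj\ge(N/2)^j/j!$, we obtain
$$\operatorname{Var}(\operatorname{avg}U)\le\frac{P(2\tau)^2}M\sum_{j\ge1}\Big(\frac{y^j}{j!}\Big)^3\le\frac{e^{16L/b^{1/4}}\,y^3e^{3y}}M\le\frac C{b^2}$$
for $b$ above an absolute constant, since $M=e^{L-1}$.

Under the null, $\mathbb E\operatorname{avg}U\le1$. Under the alternative, $\mathbb E\operatorname{avg}U\ge-1+D^2\delta\ge3$. Chebyshev's inequality finishes the proof. ∎

**Lemma 9.** *For $D\ge1$ there is a finitely supported signed measure $\sigma$ on $[-D^2-2,-2]$, of total variation at most $e^4$, with $\int P\,d\sigma=P(1)$ for all polynomials of degree at most $D$.*

*Proof.* Map the interval affinely onto $[-1,1]$, sending the point $1$ to $y=1+6/D^2$. Interpolate at $y_i=\cos(i\pi/D)$ for $0\le i\le D$. The $i$th Lagrange weight at $y$ has sign $(-1)^i=T_D(y_i)$. So the absolute weights sum to $T_D(y)\le e^{\sqrt{12}}$. ∎

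**Lemma 10.** *Let $f_u=f+u_1g_1+u_2g_2$, and observe a Poisson process with intensity $\nu(1+yf_u(a))/2$. Let two priors on $u$ have equal moments $u_1^iu_2^j$ for $i\le D_1$ and $j\le D_2$. Suppose that $|f|\le1/2$, and that on both supports $|f_u|\le1/2$ and $\nu u_i^2\int g_i^2\le\eta_i^2$ for $i=1,2$. Then for any $t_1,t_2\ge1$, the total variation distance between the two mixtures is at most*
$$2\big(t_1^{-D_1-1}+t_2^{-D_2-1}\big)\exp\big(3t_1^2\eta_1^2+3t_2^2\eta_2^2\big).$$

*Proof.* Let $\Lambda_g$ be the likelihood ratio of the curve $f+g$ to the curve $f$. The exponential formula for Poisson processes gives
$$\mathbb E_f[\Lambda_g\Lambda_{g'}]=e^{(g,g')},\qquad(g,g')=\nu\int\frac{gg'}{1-f^2}.\tag{S6}$$
If $\sigma$ is the difference of the priors, the squared $L^2$ distance between the two mixture likelihood ratios is therefore
$$\sum_{m\ge0}\frac1{m!}\Big\|\int(u_1g_1+u_2g_2)^{\otimes m}d\sigma\Big\|^2,$$
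in the tensor norms induced by $(\cdot,\cdot)$.

Expand the tensor powers and delete the matched moments. Use the triangle inequality, $1-f^2\ge3/4$, and $\binom{i+j}i/\sqrt{(i+j)!}\le2^{(i+j)/2}/\sqrt{i!\,j!}$. The $L^2$ distance is then at most
$$2\sum_{i>D_1\text{ or }j>D_2}\frac{(\sqrt3\eta_1)^i(\sqrt3\eta_2)^j}{\sqrt{i!\,j!}} .$$

On this index set, $1\le(t_1^{-D_1-1}+t_2^{-D_2-1})\,t_1^it_2^j$. By Cauchy–Schwarz, $\sum_iz^i/\sqrt{i!}\le\sqrt2e^{z^2}$. The claim follows because total variation is at most half the $L^2$ distance. ∎
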